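# When Masked Training Determines a Deep Mixture of Invertible Experts: Exact Error Amplification and Order-Optimal Re-Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated training of a mixture-of-experts (MoE) becomes affordable when each device cluster loads only $m$ of the $M$ experts per layer and masks the rest. With $L$ layers, however, each split exposes an exponentially small fraction of the $M^L$ routes. We determine what such training guarantees on the other routes. We assume Top-1 routes and invertible experts, and that every trained route matches a reference MoE within $\varepsilon$ on all inputs. For isometric reference experts, the worst-case error on a route $r$ is exactly $A(r)\varepsilon$, where $A(r)$ is a word length computable in polynomial time. Suppose that $R$ splits are used, with $(m-1)(R-1)\ge2$ and $2mR\le M$. The best achievable worst-route amplification is then $\Theta(L\log M/\log(mR))$. It is attained by masks that are aligned across layers, even if the clusters train separately. If the experts are instead dealt out independently in each layer and $m\le M^{1/3}$, the amplification is, with high probability, exponential in $L\log M/\log(RML)$. Finally, for fixed $M$ and uniformly random training routes, the threshold for determining the model is $M^{(1/2+o(1))L}$ routes.

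## I. Introduction

Large models have outgrown the memory of edge devices. The MoE architecture suggests a remedy: give each device a few experts and assemble the model at a server. Xu, Zhang, Liu and Cui [1] develop this idea for satellite-terrestrial networks. Their method, EMS-FL, groups equally indexed experts across layers, assigns the groups to clusters without overlap, and repeats the assignment periodically. Its enhanced version masks the gate so that unassigned experts are never loaded. This version is used in their experiments, but their convergence analysis excludes it. Related systems train independent subnetworks [2] or replicate experts partially [3].

Two challenges arise. The first is coverage. A route chooses one expert in each layer, and with $C$ clusters only a fraction $C^{1-L}$ of the routes lies inside some cluster's mask. Even perfect local training leaves nearly all routes untested. The second is stability. Re-splitting may tie the experts together in principle, yet a small training error may still become a large error after assembly. Analyses of the bias of masked gradients, such as [4] for quadratic losses, address neither issue.

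The closest results concern compositional generalization. Zhao, Hu and Risteski [5] study a two-stage model with invertible encoders and decoders. They show that a connected graph of training pairs suffices and that errors add along paths. Support conditions have been given for other compositional models [6], [7], [8], and substitution arguments appear in [9]. Generalization to unseen pathways has been studied in gated linear networks [10], and the choice of well-conditioned cycle constraints in networks of maps in [11]. To our knowledge, no earlier work gives a necessary and sufficient condition for our setting at arbitrary depth, or the exact error amplification. Depth changes the answer: schedules with isomorphic connected graphs in every layer can differ exponentially in stability.

We work in a realizable model with invertible experts and route-wise supervision on all inputs. Our contributions are as follows.

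- **Exact error amplification.** We define an integer $A(r)$, possibly infinite. Exact training is guaranteed to determine route $r$ if and only if $A(r)<\infty$. For isometric reference experts, the worst-case amplification equals $A(r)$.
- **Order-optimal re-splitting.** Two aligned splits with three experts per cluster give amplification $O(L\log M)$. Whenever $(m-1)(R-1)\ge2$ and $2mR\le M$, our schedule is within an absolute factor of the best possible. Each cluster needs to upload only once per split.
- **Necessity of alignment.** If no two masks overlap in $k$ consecutive layers, most routes have amplification exponential in $L/k$. For fixed $m$ and $R$, exponential growth in $L/k$ occurs already when only the biases of orthogonal experts are tuned.
- **One expert per layer.** If $m=1$ and $M\ge L$, exactly $L$ splits are needed to determine all routes. For fixed $M$, random routes require about $M^{L/2}$ draws.

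Section II gives the model, and Section III introduces the certificates and the schedule. Section IV states the results, Section V gives a numerical example, and Section VI concludes. Proofs are in the Appendix.

## II. System Model

### A. Learning Model

An MoE has $L\ge2$ layers with $M$ experts each. Expert $j$ of layer $\ell$ is a map $q_{\ell,j}:\mathbb R^d\to\mathbb R^d$, which includes any residual connection. A *route* $r\in[M]^L$ computes
$$Q_r=q_{L,r_L}\circ\cdots\circ q_{1,r_1}.$$
We call the position after layer $\ell$ *level* $\ell$, so inputs are at level $0$.

Targets come from an unknown *reference model* with experts $q^*_{\ell,j}$ and route maps $Q^*_r$. The route is treated as part of the sample, as in task-level routing or route-wise distillation. The error on a route is
$$e(r)=\sup_{x}\|Q_r(x)-Q_r^*(x)\|,$$
where the norm is Euclidean.

**Assumption 1 (Invertible experts).** Every expert of the reference model and of each trained model is a bijection of $\mathbb R^d$.

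**Assumption 2 (Regular reference).** The reference model is *$\kappa$-regular*: every composition of experts from consecutive layers is $\kappa$-Lipschitz, and so is its inverse.

Residual experts whose branches are $(a/L)$-Lipschitz, with $a<L$, satisfy both assumptions with $\kappa=(1-a/L)^{-L}$. Isometric experts have $\kappa=1$.

**Remark 1 (Scope).** We do not model the learning of the gate or the dynamics of local training. Some restriction on spare capacity is unavoidable. A trained model with extra coordinates that start at zero and are discarded at the output could record its route there, and then behave arbitrarily on every untrained route.

### B. Masked Training Model

There are $C\ge2$ clusters, and $M=Cm$. A *split* partitions each layer into $C$ sets of size $m$ and gives one set to each cluster. The sets that a cluster receives in one split form a *mask*. A *schedule* consists of $R$ splits, and hence of $N=RC$ masks $(S_{i,1},\dots,S_{i,L})$. Its trained routes are
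$$\mathcal T=\bigcup_{i=1}^N S_{i,1}\times\cdots\times S_{i,L}.$$
The *training error* is $\max_{t\in\mathcal T}e(t)$.

Masks $i$ and $i'$ *meet* in layer $\ell$ if $S_{i,\ell}\cap S_{i',\ell}\ne\emptyset$. We consider three kinds of schedules.

- A schedule is *aligned* if $S_{i,\ell}$ does not depend on $\ell$, as in [1].
- It is *$k$-separated* if no two distinct masks meet in $k$ consecutive layers.
- It is *shuffled* if the partitions are chosen first, and their blocks are then dealt to the clusters by independent uniform permutations, one for each split and layer.

## III. Route Certificates and Aligned Re-Splitting

### A. Fixed-Split Baseline

One split cannot suffice. Start from the reference model and choose a mask. Let its first-layer experts add a vector to their output, and let its second-layer experts subtract that vector from their input. All trained routes are unchanged, but a route that leaves the mask after the first layer is now wrong. Each mask can thus adopt its own hidden coordinates, and re-splitting must force these coordinates to agree.

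### B. Zigzag Certificates

Let $B$ be the graph with vertices $0,\dots,L$ and $M$ parallel edges $(\ell,j)$ between $\ell-1$ and $\ell$. A route is a path from $0$ to $L$. A *zigzag* of length $n$ is a walk
$$t_1\,t_2^{-1}\,t_3\,t_4^{-1}\cdots$$
along $n$ trained routes, traversed alternately forward and backward. It *certifies* $r$ if repeatedly deleting an edge followed by its reverse leaves exactly $r$. For example, if $p,p'$ are prefixes and $s,s'$ are suffixes, then $(ps)(p's)^{-1}(p's')$ certifies $ps'$.

Let $A(r)$ be the least length of a zigzag certifying $r$, with $A(r)=\infty$ if there is none. Put $A_{\max}=\max_rA(r)$.

Finiteness of $A(r)$ is a subgroup membership problem in a free group, which Stallings' folding method solves [12]. To compute its value, we combine the saturation idea of Benois [13] with Knuth's shortest-derivation algorithm [14].

Consider an automaton with states $(\ell,i,\pm)$. For $j\in S_{i,\ell}$, it can move from $(\ell-1,i,+)$ to $(\ell,i,+)$ reading the edge $(\ell,j)$. It can also move from $(\ell,i,-)$ to $(\ell-1,i,-)$ reading the reverse edge. A *turn* goes from $(L,i,+)$ to any $(L,i',-)$, or from $(0,i,-)$ to any $(0,i',+)$, and reads nothing. A run is *null* if its word cancels completely.

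**Algorithm 1: Computing $A(r)$**

1. Set $c(u,u)=0$, set $c(u,v)=1$ for every turn $u\to v$, and set all other costs to $\infty$.
2. Finalize pairs in order of increasing cost, relaxing two rules. The first is $c(u,v)\le c(u,w)+c(w,v)$. The second is $c(u,v)\le c(u',v')$ whenever $u\to u'$ and $v'\to v$ read mutually reverse edges.
3. Find a cheapest path from a state $(0,\cdot,+)$ to a state $(L,\cdot,+)$ that reads $r$, allowing jumps $u\to v$ at cost $c(u,v)$. Return its cost plus one.

### C. Aligned Re-Splitting with Stitching

Under intermittent connectivity, it is useful to let each mask train its own local model and to reconcile the models afterwards. We do this by an exact form of model stitching [15]. Write $j^\ell p^{L-\ell}$ for the route that uses expert $j$ in the first $\ell$ layers and expert $p$ in the rest. Let $P^i_{\ell,j}$ be the composition of the first $\ell$ experts of index $j$ in the local model of mask $i$.

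**Algorithm 2: Aligned re-splitting with stitching** (for $m,R\ge2$)

1. *Schedule.* Start from a root expert and process experts in breadth-first order. For each split in which the current expert has no mask yet, form a mask from it and $m-1$ unused experts, which become its children. When the experts run out, complete each split arbitrarily to a partition.
2. *Local training.* For each expert $j$ with parent $p$, choose a mask $i(j)$ containing both. Train its local model on the routes $j^\ell p^{L-\ell}$ for $0\le\ell\le L$. For the root, let $i(j)$ be the mask chosen for one of its children.
3. *Stitching.* Write $i=i(j)$. Put $P_{0,j}=\mathrm{id}$ and $P_{L,j}=P^i_{L,j}$. For $0<\ell<L$, put $P_{\ell,j}=P^i_{\ell,j}$ at the root, and otherwise
$$P_{\ell,j}=P_{\ell,p}\circ(P^i_{\ell,p})^{-1}\circ P^i_{\ell,j}.$$
Return the experts $q_{\ell,j}=P_{\ell,j}\circ P_{\ell-1,j}^{-1}$.

**Remark 2 (Form of the output).** If the local models are restrictions of one shared model, stitching returns that model. Linear local experts give linear stitched experts. General nonlinear experts give longer compositions, which need not fit the original architecture.

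## IV. Error Analysis

Assumption 1 holds throughout this section.

**Theorem 1 (Exact amplification).** *Let $\mathcal T$ be any nonempty set of routes.*

*(a) If $A(r)=n<\infty$, zero training error implies $e(r)=0$. Under Assumption 2, training error at most $\varepsilon$ implies $e(r)\le n\kappa^{n-1}\varepsilon$.*

*(b) There is a reference model with orthogonal experts on $\mathbb R^4$, depending only on $L$ and $M$, with the following property. For all $\mathcal T$, $r$, $\varepsilon>0$, $\lambda>0$ and positive integers $n\le A(r)$, some $(1+\lambda)$-regular model has training error at most $\varepsilon$ and $e(r)\ge n\varepsilon$.*

*(c) If $A(r)=\infty$, then in some finite dimension there are an orthogonal reference model and a model differing from it only by biases, such that the training error is zero and route $r$ is wrong at every input.*

*(d) If $\mathcal T$ is given by a schedule, Algorithm 1 computes $A(r)$ in time polynomial in $L$, $M$ and $R$.*

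*Proof.* See Appendix A. ∎

For isometric references, (a) and (b) show that the worst-case error is exactly $A(r)\varepsilon$. Both models in (b) are admissible $(1+\lambda)$-regular references. Hence no server procedure that learns the trained route maps only to accuracy $\varepsilon$ can guarantee an error below $A(r)\varepsilon/2$ over this class.

**Theorem 2 (Order-optimal re-splitting).**

*(a) Take an aligned schedule and a rooted tree on $[M]$ in which each expert shares a mask with its parent. Suppose that Assumption 2 holds and that the local models have error at most $\varepsilon$ on the routes of Step 2. Then the stitched model satisfies, for every route,*
$$e(r)\le\Big(1+2\kappa^2\sum_{\ell=1}^{L-1}\operatorname{dist}(r_\ell,r_{\ell+1})\Big)\varepsilon,$$
*where $\operatorname{dist}$ is the distance in the tree.*

*(b) If $b=(m-1)(R-1)\ge2$, Step 1 produces a tree of depth $H\le\lceil\log_bM\rceil$, and its schedule has $A_{\max}\le1+4H(L-1)$.*

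*(c) Every schedule with $R$ splits, aligned or not, has*
$$A_{\max}\ge1+(L-1)\left\lfloor\frac{\ln M}{\ln(2mR)}\right\rfloor.$$

*Proof.* See Appendix B. ∎

Since $2mR\le8b\le b^4$, the bounds in (b) and (c) are within a factor $32$ whenever $2mR\le M$. In (a), the regularity constant enters only as $\kappa^2$, and the local models need no Lipschitz bound. For linear experts, the guarantee extends to Top-$K$ and dense gating.

**Corollary 1 (Linear experts).** *In Theorem 2(a), let all experts be matrices and let the tree have depth $H$. Measure the local errors in operator norm, and suppose $\kappa\varepsilon\le1/2$. For any convex gate weights applied to both models, their end-to-end matrices differ in operator norm by at most*
$$\kappa\big((1+4\kappa^4\varepsilon)^{2HL}-1\big).$$

*Proof.* See Appendix B. ∎

For linear experts, the mean-square error bounds the operator-norm error whenever the inputs on that route have a nondegenerate second moment. Supervision on all inputs is then unnecessary. We next show that long overlaps between masks cannot be dispensed with.

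**Theorem 3 (Necessity of alignment).** *Consider a $k$-separated schedule with $R\ge2$ and $L\ge2k$, and put $\nu=\lfloor L/(2k)\rfloor-1$.*

*(a) All but at most a fraction $C^{-k}$ of the routes have $A(r)>2^\nu$.*

*(b) For every $\varepsilon>0$, there are an orthogonal reference model on $\mathbb R^N$ and a model differing from it only by biases, with training error at most $\varepsilon$ and*
$$\frac1{M^L}\sum_re(r)\ \ge\ \frac{e^{\nu/(2mR)}-2}{8L}\,\varepsilon.$$

*Proof.* See Appendix C. ∎

Polynomial amplification in $L$ therefore requires two masks that meet in $\Omega(L/\log L)$ consecutive layers.

The two parts have different strengths. Through Theorem 1(b), part (a) applies to one fixed reference model, but the large error occurs on special inputs of large norm. In part (b), the reference depends on the schedule and the exponent is smaller. There the error vector is the same at every input, so averaging over inputs does not reduce it.

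**Corollary 2 (Shuffled schedules).** *Let $R\ge2$ and $m\le M^{1/3}$. With probability at least $1-1/(RML)$, a shuffled schedule is $k$-separated for $k=\lceil9\ln(RML)/\ln M\rceil$, and*
$$\log_2A_{\max}\ge\frac{L\ln M}{20\ln(RML)}-2.$$
*If also $m\ge2$, $R\ge M^4L$, and the partitions are independent and uniform, then with probability at least $1-1/R$,*
$$\log_2A_{\max}\le\frac{8L\ln M}{\ln R}+\log_2(13L).$$

*Proof.* See Appendix D. ∎

Fix $M$ and $3\le m\le M^{1/3}$. Uniform layerwise shuffling then needs $\exp(\Theta(L/\log L))$ splits to reach polynomial amplification, whereas two aligned splits give linear amplification.

It remains to treat $m=1$, the case of the first experiment in [1]. Here aligned re-splitting creates no new routes.

**Theorem 4 (One expert per layer).**

*(a) If $m=1$ and $A_{\max}<\infty$, then $R\ge L-(L-1)/M$. Some schedule with $m=1$ and $R=L$ has $A_{\max}<\infty$.*

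*(b) Fix $M\ge2$ and $\rho>0$, and let $\mathcal T$ consist of $\lceil M^{\rho L}\rceil$ independent uniform routes. The following statements hold with probability tending to one as $L\to\infty$. If $\rho>1/2$, then $A_{\max}<\infty$. If $\rho<1/2$, then $A(r)=\infty$ for an independent uniform route $r$.*

*Proof.* See Appendix E. ∎

Part (b) is an analogue of Gromov's density-one-half transition for random groups [16]. Its proof adapts Ollivier's counting argument [17].

## V. Numerical Example

Take $L=32$, $M=8$ and $C=4$, the sizes in the second experiment of [1], with $m=R=2$. Index the masks and the experts by $\mathbb Z_8$. The even masks form one split and the odd masks form the other.

In the *aligned* schedule, expert $j$ belongs to masks $j$ and $j+1$ in every layer. In the *alternating* schedule, this holds in odd layers, while in even layers it belongs to masks $j$ and $j+3$. In both schedules, the pairs of masks that meet in any given layer form an 8-cycle. By Lemma 2 in Appendix D, both determine every route.

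For the aligned schedule and an isometric reference, apply Theorem 2(a) to a path on the eight experts. Every route has error at most $(1+2\cdot7\cdot31)\varepsilon=435\varepsilon$.

For the alternating schedule, put $s=1+\sqrt2$. In a regular octagon, $s$ is the ratio of a three-step chord to a side. Neighbors in either 8-cycle are three steps apart in the other. Place the masks in the plane as follows.

- At levels $0$ and $32$, put the even masks at $(\frac12,0)$ and the odd masks at $(-\frac12,0)$.
- At levels $1\le\ell\le15$, use an octagon of side $s^{\ell-1}$ in the cyclic order of layer $\ell$.
- At level $16$, put the even masks at one point and the odd masks at another, at distance $s^{15}$.
- At levels $17\le\ell\le31$, use an octagon of side $s^{31-\ell}$ in the cyclic order of layer $\ell+1$.

The two masks that share an expert are equally far apart before and after its layer. Let that expert be a rigid motion carrying the first pair of points to the second, and let the reference expert be its linear part.

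A trained route carries its mask's initial point to its final point, so its error is at most $1$. A route that switches from an even mask to an odd mask at level $16$ has error at least $s^{15}-1$. After rescaling, the training error is at most $\varepsilon$, while this route errs by more than $5\times10^5\,\varepsilon$ at every input.

## VI. Conclusion

For invertible experts under route-wise supervision, one computable word length describes what masked training guarantees about an assembled deep MoE. In this model, periodic re-splitting makes the untrained routes identifiable, and the cross-layer grouping used in [1] makes that identification stable. Three questions remain open: the tight number of shuffled splits for affine experts, the effect of a low-dimensional read-out, and the joint learning of the gate.

## Appendix

### A. Proof of Theorem 1

**Part (a).** Suppose an alternating walk along routes $t_1,\dots,t_n$ reduces to $r$. Since the experts are bijections,
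$$Q_r=Q_{t_n}\circ Q_{t_{n-1}}^{-1}\circ\cdots\circ Q_{t_2}^{-1}\circ Q_{t_1},$$
and the same identity holds for the reference. This proves the claim for zero error.

If $f^*$ and its inverse are $\kappa$-Lipschitz, then in the uniform norm
$$\|f\circ g-f^*\circ g^*\|\le\|f-f^*\|+\kappa\|g-g^*\|,\qquad\|f^{-1}-f^{*-1}\|\le\kappa\|f-f^*\|.$$
The second inequality follows by evaluating at $f(x)$. Induction gives
$$e(r)\le\kappa^{n-1}\sum_{a=1}^ne(t_a).\tag{1}$$
This holds whether or not the routes $t_a$ are trained.

**Part (b).** The group $SO(3)$ contains free groups of every finite rank [18]. Choose free generators $O_{\ell,j}$, and put $q^*_{\ell,j}(x,y)=(O_{\ell,j}x,y)$ on $\mathbb R^3\times\mathbb R$. Write $O_w$ for the rotation along a walk $w$. Choose a unit vector $x_0$ on none of the countably many axes of nonidentity elements of this group. For walks starting at $0$, we then have $O_wx_0=O_{w'}x_0$ only if $w$ and $w'$ have the same reduction.

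For a zigzag $w$ of length $|w|\ge0$ and a scale $\sigma>0$, let
$$\phi_w(x)=\Big((n-|w|)\varepsilon-\tfrac\lambda2\|x-\sigma O_wx_0\|\Big)_+.$$
Only finitely many of these functions are nonzero. Let $\phi_{\rm ev}$ and $\phi_{\rm od}$ be their maxima over zigzags of even and odd length, respectively.

Modify each first-layer expert to subtract $\phi_{\rm ev}$ of its input $x$ from $y$. Modify each last-layer expert to add $\phi_{\rm od}$ of its output $x$ to $y$. The resulting model is $(1+\lambda)$-regular, and every route $t$ computes
$$Q_t(x,y)=\big(O_tx,\ y-\phi_{\rm ev}(x)+\phi_{\rm od}(O_tx)\big).$$

Let $t\in\mathcal T$. Appending $t$ to an even zigzag shows that $\phi_{\rm od}(O_tx)\ge\phi_{\rm ev}(x)-\varepsilon$. Appending $t^{-1}$ to an odd zigzag shows that $\phi_{\rm ev}(x)\ge\phi_{\rm od}(O_tx)-\varepsilon$. Hence $e(t)\le\varepsilon$.

The empty zigzag gives $\phi_{\rm ev}(\sigma x_0)=n\varepsilon$. No zigzag shorter than $n$ certifies $r$, so $\phi_{\rm od}(\sigma O_rx_0)=0$ for large $\sigma$. Thus $e(r)\ge n\varepsilon$.

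**Part (c).** Fix $t_0\in\mathcal T$. In the free group $\pi_1(B,0)$, let $\mathcal H$ be generated by the loops $tt_0^{-1}$ with $t\in\mathcal T$. Every element of $\mathcal H$ is represented by an even zigzag, so $rt_0^{-1}\notin\mathcal H$.

Hall's theorem [19] states that a finitely generated subgroup of a free group is the intersection of the finite-index subgroups containing it. So some finite-index subgroup contains $\mathcal H$ and excludes $rt_0^{-1}$. In the corresponding finite cover of $B$, all trained routes lead from the base point $a$ to one point $a'$, and $r$ leads elsewhere.

Each edge of $B$ induces a bijection between fibers. Take its permutation matrix as the reference expert. For the trained model, subtract the basis vector $\mathbf e_a$ before the first layer and add $\mathbf e_{a'}$ after the last. The error vector on a route $t$ is $\mathbf e_{a'}-Q_t^*\mathbf e_a$. It vanishes on $\mathcal T$ and is nonzero on $r$.

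**Part (d).** Zigzags of odd length $n$ correspond to runs from $(0,\cdot,+)$ to $(L,\cdot,+)$ with $n-1$ turns. A run whose word reduces to $r$ has the form
$$\gamma_0\,r_1\,\gamma_1\cdots r_L\,\gamma_L,\tag{2}$$
where each $\gamma_\ell$ is a null run that starts and ends at level $\ell$.

A null run is empty, a single turn, a concatenation of two shorter null runs, or a null run enclosed between an edge and its reverse. So Steps 1 and 2 compute the least number of turns in a null run between any two states. Finalizing in increasing order is valid because no rule produces a value smaller than its inputs [14]. Step 3 minimizes over (2).

There are $2N(L+1)$ states. Each finalized value is at most $1$ or at most twice an earlier value, so all numbers have polynomially many bits. ∎

### B. Proofs of Theorem 2 and Corollary 1

**Part (a).** Let $P^*_{\ell,j}$ be the reference prefixes, and put $D_{\ell,j}=P^*_{\ell,j}\circ P_{\ell,j}^{-1}$. Then $D_{0,j}=\mathrm{id}$, the map $D_{L,j}$ moves each point by at most $\varepsilon$, and
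$$D_{\ell,j}\circ q_{\ell,j}=q^*_{\ell,j}\circ D_{\ell-1,j}.\tag{3}$$

Let $j$ have parent $p$, and let $0<\ell<L$. Put $i=i(j)$, $t=j^\ell p^{L-\ell}$ and $t'=p^L$. Let $\Sigma$ be the common reference suffix of $t$ and $t'$.

For any $z$, set $x=P_{\ell,j}^{-1}(z)$ and $x'=P_{\ell,p}^{-1}(z)$. Step 3 gives $P^i_{\ell,j}(x)=P^i_{\ell,p}(x')$, so the local route maps satisfy $Q_t^i(x)=Q_{t'}^i(x')$. Therefore
$$\|\Sigma(D_{\ell,j}(z))-\Sigma(D_{\ell,p}(z))\|=\|Q_t^*(x)-Q_{t'}^*(x')\|\le2\varepsilon.$$
Inverting $\Sigma$ and summing along the tree gives, for all experts $j,j'$,
$$\|D_{\ell,j}(z)-D_{\ell,j'}(z)\|\le2\kappa\varepsilon\operatorname{dist}(j,j').$$

Let $z_\ell$ be the stitched hidden states on route $r$, and put $y_\ell=D_{\ell,r_\ell}(z_\ell)$. By (3), $y_1$ is the reference state at level $1$, and
$$y_{\ell+1}=q^*_{\ell+1,r_{\ell+1}}(y_\ell+\xi_\ell),\qquad\|\xi_\ell\|\le2\kappa\varepsilon\operatorname{dist}(r_\ell,r_{\ell+1}).$$
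Each $\xi_\ell$ changes the final state by at most $\kappa\|\xi_\ell\|$. Summing these changes and using $\|y_L-z_L\|\le\varepsilon$ proves (a).

**Part (b).** The masks created in one split are disjoint, and at most one is incomplete. Since $m$ divides $M$, they extend to a partition. Until the experts run out, each processed expert receives at least $b$ children. Hence $H\le\lceil\log_bM\rceil$. Now apply (a) with $\kappa=1$ to the shared models of Theorem 1(b), which stitching leaves unchanged. This gives $A_{\max}\le1+4H(L-1)$.

**Part (c).** For $0<\ell<L$, let $G_\ell$ join the masks that meet in layer $\ell$ or layer $\ell+1$. A null run at level $\ell$ is a concatenation of excursions, each leaving and returning along the same edge. The end masks of an excursion are equal or adjacent in $G_\ell$. If they differ, the excursion contains a turn. So the number of turns in a null run is at least the distance in $G_\ell$ between its end masks.

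Put $s=\lfloor\ln M/\ln(2mR)\rfloor$, and assume $s\ge1$. Each expert lies in $R$ masks, and closed neighborhoods in $G_\ell$ have at most $2mR$ members. Given $r_\ell$, consider the masks within distance $s-1$ of a mask containing it. They hold at most $mR(2mR)^{s-1}\le M/2$ experts of layer $\ell+1$. Choose $r_{\ell+1}$ outside this set. For the resulting route, each of $\gamma_1,\dots,\gamma_{L-1}$ in (2) has at least $s$ turns. ∎

**Corollary 1.** In the notation of part (a),
$$D_{\ell,j}D_{\ell,p}^{-1}=\Sigma^{-1}\big[Q_t^*(Q_t^i)^{-1}\big]\big[Q_{t'}^i(Q_{t'}^*)^{-1}\big]\Sigma.$$
Since $\kappa\varepsilon\le1/2$, the two brackets are within $2\kappa\varepsilon$ and $\kappa\varepsilon$ of $I$. So this matrix is within $4\kappa^3\varepsilon$ of $I$. The same bound holds for its inverse, by symmetry, and for $D_{L,j}^{-1}$.

By (3), $Q_r$ is the reference product with at most $2HL$ such matrices inserted. Expand each of them as $I+E$. A term with $a$ factors $E$ has norm at most $\kappa^{a+1}(4\kappa^3\varepsilon)^a$. Summing over the terms with $a\ge1$ proves the bound for each route. A gated linear model is a convex combination of its route matrices, so the bound holds for it too. ∎

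### C. Proof of Theorem 3

Call pseudometrics $\delta_0,\dots,\delta_L$ on the masks *consistent* if $\delta_0,\delta_L\le1$ and $\delta_\ell(i,i')=\delta_{\ell-1}(i,i')$ whenever $i$ and $i'$ meet in layer $\ell$.

**Lemma 1.** *For consistent pseudometrics,*
$$A(r)\ge1+\min\sum_{\ell=1}^{L-1}\delta_\ell(i_\ell,i_{\ell+1}),$$
*where the minimum is over mask sequences with $r_\ell\in S_{i_\ell,\ell}$ for all $\ell$.*

*Proof.* By (2), it suffices to show that a null run at level $\ell$ from mask $i$ to mask $i'$ has at least $\delta_\ell(i,i')$ turns. We use induction on the four forms of a null run. The empty run is trivial. A single turn is covered by $\delta_0,\delta_L\le1$, and a concatenation by the triangle inequality. For an enclosed run, $i$ and $i'$ share the enclosing edge, so their distance is the same at both ends of that edge. ∎

**Construction.** Fix $\theta>1$. For $0\le a<\nu$, $ak\le\ell\le(a+1)k$ and $i\ne i'$, put
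$$\delta_\ell(i,i')=\begin{cases}\theta^a,&\text{if $i,i'$ meet in all layers }ak+1,\dots,\ell,\\ \theta^{a+1},&\text{otherwise.}\end{cases}$$
The first condition is vacuous at $\ell=ak$. By $k$-separation, it fails for every pair at $\ell=(a+1)k$. So successive windows agree at their common level.

For $\nu k\le\ell\le L-\nu k$, let all distances between distinct masks be $\theta^\nu$. Define the remaining levels by the same construction, working backward from level $L$. A pair that meets in a layer keeps its value across that layer, and the values at levels $0$ and $L$ are $1$.

**Part (a).** Take $\theta=2$. At each level, the nonzero values differ by a factor of at most two, so the triangle inequality holds. By Lemma 1, $A(r)>2^\nu$ unless one mask contains $r$ on all layers $\nu k+1,\dots,L-\nu k$.

There are at least $2k$ such layers, so the exceptional fraction is at most $NC^{-2k}$. On any $k$ consecutive layers, the masks contain disjoint sets of subroutes. Hence $NC^{-k}\le1$, and the exceptional fraction is at most $C^{-k}$.

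**Part (b).** Take $\theta=(1-1/(mR))^{-1/2}\ge e^{1/(2mR)}$. We first realize every $\delta_\ell$ by points $u_{\ell,i}\in\mathbb R^N$.

At levels where all distances are equal, use a regular simplex. In particular, take $u_{0,i}=u_{L,i}=\mathbf e_i/\sqrt2$. At any other level, the pairs at the smaller distance $\theta^a$ form a graph of degree at most $mR$. If $W$ is its adjacency matrix, then
$$\tfrac12\theta^{2a+2}\big(I+W/(mR)\big)$$
is positive semidefinite. It is the Gram matrix of points with the required distances.

The masks containing expert $(\ell,j)$ meet pairwise in layer $\ell$. On these masks, the map $u_{\ell-1,i}\mapsto u_{\ell,i}$ therefore preserves distances. Extend it to an affine isometry $q_{\ell,j}$, and let $q^*_{\ell,j}$ be its linear part. The error vector on each route is then independent of the input.

A route inside mask $i$ maps $u_{0,i}$ to $u_{L,i}$, so its error is at most $\sqrt2$. Now take a route that follows mask $i$ up to level $\lfloor L/2\rfloor$ and then mask $i'\ne i$. It maps $u_{0,i}$ to a point at distance $\theta^\nu$ from $u_{L,i'}$. Its error is at least $\theta^\nu-\sqrt2$.

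To pass to the average, draw $i$ and $i'$ independently and uniformly from the first split. Draw a route $r$ uniformly among those that follow $i$ and then $i'$. Each $r_\ell$ is uniform on $[M]$, and $\mathbb E\,e(r)\ge(\theta^\nu-\sqrt2)/2$.

Let $t$ be an independent uniform route, and let $t^{(\ell)}$ be $t$ with its $\ell$th entry replaced by $r_\ell$. The walk
$$t^{(1)}\,t^{-1}\,t^{(2)}\,t^{-1}\cdots t^{(L)}$$
reduces to $r$, and each of its $2L-1$ routes is uniform. By (1), the average error over all routes is at least $(\theta^\nu-\sqrt2)/(4L)$. Scaling the biases by $\varepsilon/\sqrt2$ completes the proof. ∎

### D. Proof of Corollary 2

**Lower bound.** Masks of the same split never meet. Given the partitions, masks of different splits meet in a layer with probability at most $m/C\le M^{-1/3}$, independently across layers. So $k$-separation fails with probability at most $LN^2M^{-k/3}\le1/(RML)$. Since $k\le10\ln(RML)/\ln M$, the bound follows from Theorem 3(a). It is trivial when $L<2k$.

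**Lemma 2.** *Divide the layers into $J$ consecutive blocks. For each block, join the masks that meet in all of its layers. If each of these graphs has diameter at most $\Delta$, where $\Delta\ge2$, then $A_{\max}\le1+6L\Delta^J$.*

*Proof.* For length-$\ell$ prefixes $p,p'$ of trained routes, let $g(p,p')$ be the least length of an even zigzag with the same reduction as $pp'^{-1}$. This function obeys the triangle inequality and is unchanged when the same word is appended to both prefixes. It is at most $2$ when the prefixes lie in one mask, because they then have a common trained continuation. Let $g_\ell$ be its maximum at length $\ell$, so that $g_0=0$.

Let layer $\ell$ belong to a block that starts after level $\ell_0$. Join the masks of $p$ and $p'$ by a path $i_0,\dots,i_s$ with $s\le\Delta$. Let $w_a$ be a subroute on layers $\ell_0+1,\dots,\ell$ shared by $i_{a-1}$ and $i_a$. Let $v_a$ be a prefix of length $\ell_0$ in mask $i_a$. The chain
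$$p,\ v_0w_1,\ v_1w_1,\ v_1w_2,\ \dots,\ v_sw_s,\ p'$$
gives $g_\ell\le\Delta g_{\ell_0}+2(\Delta+1)$. Hence $g_\ell+6\le\Delta(g_{\ell_0}+6)$, and so $g_\ell\le6\Delta^J$.

Given $r$, choose prefixes $p_\ell$ of length $\ell-1$ such that $p_\ell r_\ell$ lies in a mask. The walk
$$\big[(p_1r_1)p_2^{-1}\big]\cdots\big[(p_{L-1}r_{L-1})p_L^{-1}\big]\,(p_Lr_L)\tag{4}$$
reduces to $r$, and its last factor is a trained route. Thus $A(r)\le1+\sum_{\ell<L}g_\ell$. ∎

**Upper bound.** Use blocks of length
$$k'=\left\lfloor\frac{\ln R}{4\ln M}\right\rfloor\ge\frac{\ln R}{8\ln M},$$
with a possibly shorter last block. Fix a block and two masks. The first mask of any other split meets both of them throughout the block with probability at least $M^{-2k'}\ge R^{-1/2}$. Given the two masks, these events are independent over at least $R-2$ splits.

So all block graphs have diameter at most $2$, except with probability at most $LN^2e^{-\sqrt R/2}\le R^3e^{-\sqrt R/2}$. The hypotheses imply $R\ge8192$, so this is at most $1/R$. Lemma 2 now gives $A_{\max}\le13L\cdot2^{L/k'}$. ∎

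### E. Proof of Theorem 4

**Part (a).** Represent each route by its indicator vector in $\mathbb R^{L\times M}$. These vectors span the matrices with equal row sums, a space of dimension $L(M-1)+1$. A certified route is an alternating sum of trained routes. Hence $RM\ge L(M-1)+1$.

Conversely, use the $L$ splits $\{j^\ell(j+1)^{L-\ell}:j\in\mathbb Z_M\}$ for $1\le\ell\le L$. For $\ell<L$, the prefixes $j^\ell$ and $(j+1)^\ell$ have a common trained continuation. So $g$ is finite between any two constant prefixes of equal length. Apply (4), taking $p_\ell$ to be the constant prefix with entry $r_\ell$.

**Part (b), $\rho>1/2$.** View each route as an edge between its prefix of length $\lfloor L/2\rfloor$ and its remaining suffix. Both sides of this bipartite graph have $\Theta(M^{L/2})$ vertices. The number of random edges exceeds the connectivity threshold $\Theta(LM^{L/2})$ by an exponential factor, so the graph is connected with probability tending to one. A path from the prefix of any route to its suffix is a zigzag certifying that route.

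**Part (b), $\rho<1/2$.** Add $r$ to the list of random routes, with its own index. A *relation* is a nonempty sequence of indices, with consecutive indices distinct, whose alternating walk cancels completely. It may start in either direction. If $A(r)<\infty$, a relation exists. Take a shortest one.

*No cancellation joins two occurrences of the same index.* Otherwise, in the universal cover of $B$, the two lifts of that route would share an edge. They would then be the same path, traversed in opposite directions. The indices strictly between them would form a shorter relation.

*A bounded piece has many cancellations.* Fix $\eta>0$ and an integer $n_0$ with $\rho+\eta<1/2-2/n_0$. If the relation has at most $n_0$ routes, take its entire walk.

Otherwise, note that a cancelling walk with at least four edges has a proper cancelling subwalk of at least half its length. By iterating, we obtain a cancelling subwalk whose number of edges lies in $(n_0L/2,\,n_0L]$. It touches $n$ routes, where $n_0/2<n\le n_0+2$, and it contains at least $(n-2)L/2$ cancelled pairs.

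In either case, some $n\le n_0+2$ consecutive occurrences contain more than $(\rho+\eta)nL$ cancelled pairs. Each pair equates the entries, in one layer, of two routes with different indices.

*Such a piece is unlikely.* Cancel from left to right. The pairing is determined by the initial direction, the endpoints of the piece, and the number of edges cancelled as each occurrence is appended. Together with the partition of the occurrences by index, this gives polynomially many patterns in $L$.

Fix a pattern, and order its index classes by decreasing multiplicities $\mu_1\ge\mu_2\ge\cdots$. Charge each cancelled pair to the later of its two classes. Let $K_a$ be the number of layers in which class $a$ is charged. Each edge of the walk lies in at most one pair, so
$$\sum_a\mu_aK_a>(\rho+\eta)L\sum_a\mu_a.$$
By summation by parts, some $s$ satisfies $K_1+\dots+K_s>s(\rho+\eta)L$.

Reveal the routes of the first $s$ classes in order. Each charged layer fixes one new independent entry. The probability that any choice of distinct indices satisfies these constraints is therefore at most
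$$(M^{\rho L}+2)^s\,M^{-s(\rho+\eta)L}\le(3M^{-\eta L})^s.$$
A union bound over the polynomially many patterns shows that the probability of a relation tends to zero. ∎

## References

[1] A. Xu, Z. Zhang, Z. Liu, and S. Cui, "EMS-FL: Federated tuning of mixture-of-experts in satellite-terrestrial networks via expert-driven model splitting," arXiv:2602.19485, 2026.

[2] B. Yuan *et al.*, "Distributed learning of fully connected neural networks using independent subnet training," *Proc. VLDB Endow.*, vol. 15, 2022.

[3] L. Sani *et al.*, "FoMoE: Breaking the full-replica barrier with a federation of MoEs," arXiv:2606.19025, 2026.

[4] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484, 2023.

[5] H. Zhao, J. Hu, and A. Risteski, "On learning language-invariant representations for universal machine translation," in *Proc. ICML*, 2020.

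[6] T. Wiedemer, P. Mayilvahanan, M. Bethge, and W. Brendel, "Compositional generalization from first principles," in *Proc. NeurIPS*, 2023.

[7] S. Schug *et al.*, "Discovering modular solutions that generalize compositionally," in *Proc. ICLR*, 2024.

[8] L. Kong *et al.*, "From reasoning traces to reusable modules: Understanding compositional generalization in language model reasoning," arXiv:2606.18089, 2026.

[9] H. Chang *et al.*, "The coverage principle: A framework for understanding compositional generalization," arXiv:2505.20278, 2025.

[10] A. Saxe, S. Sodhani, and S. Lewallen, "The neural race reduction: Dynamics of abstraction in gated networks," in *Proc. ICML*, 2022.

[11] L. Guibas, Q. Huang, and Z. Liang, "A condition number for joint optimization of cycle-consistent networks," in *Proc. NeurIPS*, 2019.

[12] J. R. Stallings, "Topology of finite graphs," *Invent. Math.*, vol. 71, 1983.

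[13] M. Benois, "Parties rationnelles du groupe libre," *C. R. Acad. Sci. Paris*, vol. 269, 1969.

[14] D. E. Knuth, "A generalization of Dijkstra's algorithm," *Inf. Process. Lett.*, vol. 6, 1977.

[15] K. Lenc and A. Vedaldi, "Understanding image representations by measuring their equivariance and equivalence," in *Proc. CVPR*, 2015.

[16] M. Gromov, "Asymptotic invariants of infinite groups," in *Geometric Group Theory*, vol. 2. Cambridge Univ. Press, 1993.

[17] Y. Ollivier, *A January 2005 Invitation to Random Groups*, Ensaios Matemáticos, vol. 10, 2005.

[18] S. Wagon, *The Banach–Tarski Paradox*. Cambridge Univ. Press, 1985.

[19] M. Hall, Jr., "Coset representations in free groups," *Trans. Amer. Math. Soc.*, vol. 67, 1949.
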